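# The Asymptotically Optimal Competitive Ratio for Online Covering With Switching Costs and Look-Ahead

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study online convex optimization with $N$ variables, covering constraints, linear service and switching costs, and $K$ slots of look-ahead. Let $r$ bound the ratio of switching-cost to service-cost coefficients, and let $\rho=r/(K+1)$. Shi, Lin and Jiao proved that their algorithm RLA is $1+O(\min\{1,\rho\}\ln N)$-competitive, which can exceed their lower bound by a factor of order $\ln N$. We close this gap, including the leading constant. The optimal competitive ratio is $1+(1+o(1))(\ln N)/\omega$, where $\omega\ge1$ solves $\omega-\ln\omega=1+(\ln N)/\rho$. The $o(1)$ term is $O(\ln\ln N/\ln N)$, uniformly in $r$ and $K$. The upper bound comes from a new deterministic algorithm that does not know $r$, and the lower bound holds for randomized algorithms that do. We also prove that RLA can have ratio $\Omega(\ln N/\ln\ln N)$ when the optimal ratio is at most 17. This disproves the conjecture that RLA is optimal up to an absolute constant.**

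***Index Terms*— Competitive analysis, covering constraints, look-ahead, regularization, switching costs.**

## I. Introduction

Many provisioning tasks in networks and data centers are instances of online convex optimization (OCO) with switching costs. An operator must keep enough resources active to cover a changing demand. It pays a service cost while a resource is active and a switching cost whenever one is started. Often the next $K$ inputs can be forecast. How much this look-ahead helps depends on the *coefficient ratio* $r_{\rm co}$, the largest ratio between a switching-cost coefficient and the corresponding service-cost coefficient. Suppose that there are $N$ resources and $r_{\rm co}\le r$, and put $\rho=r/(K+1)$.

Three guarantees are known for fractional covering constraints. Averaging Fixed Horizon Control (AFHC) [2] has competitive ratio at most $1+\rho$. The regularization method (REG) [3] ignores look-ahead and has ratio at most $1+(1+\epsilon)\eta$, where $\epsilon>0$ and $\eta=\ln(1+N/\epsilon)$. Shi, Lin and Jiao combined the two ideas in Regularization with Look-Ahead (RLA). For $K\ge1$, their main theorem [1, Thm. 2] gives

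$$
{\rm CR}^{\rm RLA}\le\begin{cases}1+3\eta(1+\epsilon)\lceil r_{\rm co}\rceil/(K+1),&\lceil r_{\rm co}\rceil<K+1,\\ 1+2\eta(1+\epsilon),&\text{otherwise.}\end{cases}\tag{1}
$$

They also proved [1, Thm. 1] that every online algorithm has ratio at least

$$
1+\frac{\log_2N}{2\left[1+((K+1)\log_2N+1)/r\right]}.\tag{2}
$$

These bounds can differ by a factor of order $\ln N$. That factor was removed in [1] for $K=0$, and it was conjectured [1, Remark 1] that RLA is within an absolute constant of (2) for all $K$. An operator who knows $r$ in advance can obtain the right order by choosing between AFHC and REG. However, this does not identify the optimal ratio, and the resulting guarantee turns out to be more than three times too large when $\rho$ is near $\ln N$.

Our main result determines the optimal ratio ${\rm CR}^*$ to first order. Uniformly over $r\in[1,\infty]$ and $K\ge0$,

$$
{\rm CR}^*-1=\Big(1+O\Big(\frac{\ln\ln N}{\ln N}\Big)\Big)\frac{\ln N}{\omega},\qquad \omega-\ln\omega=1+\frac{\ln N}{\rho},\quad\omega\ge1.\tag{3}
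$$

The error is relative to ${\rm CR}^*-1$, so the formula remains sharp when a long window brings the ratio close to 1. Table I compares it with the earlier bounds.

**Table I.** Leading term of each bound on ${\rm CR}-1$ as $N\to\infty$, for $K\ge1$.

| | $\rho$ fixed | $\rho=\ln N$ | $\rho/\ln N\to\infty$ |
|---|---|---|---|
| RLA [1] | $\Theta(\min\{1,\rho\}\ln N)$ | $2\ln N$ | $2\ln N$ |
| AFHC [2] | $\rho$ | $\ln N$ | $\rho$ |
| REG [3] | $\ln N$ | $\ln N$ | $\ln N$ |
| Lower bound of [1] | $\rho/2$ | $0.295\ln N$ | $0.721\ln N$ |
| **This paper, upper and lower** | $\rho$ | $0.318\ln N$ | $\ln N$ |

Our first contribution is the lower bound in (3) (Sec. III). Like the classical bound for online covering [4] and its look-ahead version in [1], it uses nested constraints. We choose the rate at which they shrink according to $\rho$ and $N$.

Our second and main contribution is a matching algorithm, Base-Level Regularization (BLR) (Secs. IV and V). In each planning episode, BLR writes its decision as a constant *base* plus a time-varying *top-up*. Only the base is regularized, and the top-up pays its full switching cost. BLR needs no advance knowledge of $r$. Its guarantee depends on the size of the constraints rather than on $N$, and extends to general demands and capacities (Sec. VII).

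Our third contribution shows that a different algorithm was needed (Sec. VI). For $\rho=16$, the ratio of RLA can be $\Omega(\ln N/\ln\ln N)$. Thus no sharper analysis can remove the dependence on $N$ from (1).

BLR uses several earlier ideas. Averaging over shifted episodes is from [2]. The shifted entropy regularizer, and the charging of its shift to the dual objective, are from [3]. Regularizing once per episode and concatenating the episodes' multipliers are from [1]. Indexing dual constraints by time intervals is standard, for example in paging [5]. The new elements are the split into base and top-up, the weight given to the regularizer, and an analysis of the averaged multipliers that loses no constant factor.

Among other related work, look-ahead for a single resource type is studied in [6], [7], and for costs with growth conditions in [8]. Logarithmic guarantees for broader covering and movement problems without look-ahead appear in [9], [10]. Batched arrivals are studied for set cover in [11] and for matching in [12]. These works do not give the joint dependence on $N$, $r$ and $K$ in our problem.

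## II. Problem Formulation

### A. OCO With Switching Costs

We use the model of [1]. In slot $t\in[1,T]$, the decision $x(t)\in\mathbb R_+^N$ must belong to the set $\mathbb X(t)$ given by

$$
\sum_{n\in S_m(t)}x_n(t)\ge1,\qquad m=1,\dots,M(t).\tag{4}
$$

The sets $S_m(t)$ are nonempty and have size at most a known number $d$. One can always take $d=N$. With $x(0)=0$, the total cost is

$$
{\rm Cost}(x)=\sum_{t=1}^T\sum_{n=1}^N\Big(c_n(t)x_n(t)+w_n[x_n(t)-x_n(t-1)]^+\Big).
$$

All coefficients are nonnegative, and not all $w_n$ are zero. We assume that $r_{\rm co}=\max_{n,t}w_n/c_n(t)\le r$, where $r\in[1,\infty]$. Our conventions are $0/0=0$ and $1/\infty=0$. For a set $I$ of slots, we write $c_n(I)=\sum_{t\in I}c_n(t)$, and likewise for other sequences.

### B. Look-Ahead Model and Performance Metric

When it chooses $x(t)$, an online algorithm knows all $w_n$ and the inputs through slot $t+K$. It sees the end of the horizon once that end lies in the window. Its competitive ratio is the supremum of ${\rm Cost}(x)/{\rm Cost}^{\rm OPT}$ over inputs, where ${\rm Cost}^{\rm OPT}$ is the offline minimum. For randomized algorithms we use the expected cost on a fixed input. Let ${\rm CR}^*(N,r,K)$ be the infimum of this ratio over all online algorithms, with $d=N$.

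Throughout, let

$$
L=K+1,\qquad\rho=\frac rL,\qquad\mu=\frac1{1+1/\rho},\qquad G(a,\rho)=\sup_{u>0}\frac{1-e^{-u}}{1/\rho+u/a}.\tag{5}
$$

The following facts are proved in Appendix A.

**Lemma 1.** *Let $a>0$ and $\rho\in(0,\infty]$, and write $G=G(a,\rho)$.*

*(i) $G$ is nondecreasing in both arguments, and $G(a',\rho)\le(a'/a)G$ for $a'\ge a$.*

*(ii) $G\le\min\{a,\rho\}$.*

*(iii) $G=a/\omega$, where $\omega\ge1$ solves $\omega-\ln\omega=1+a/\rho$.*

*(iv) $\mu(1+G)\le\big(1+\frac1a\big)\big(1+\frac{\ln(1+a)}a\big)G$.*

## III. A Lower Bound

**Theorem 1.** *For all $N\ge8$, $r\in[1,\infty]$ and $K\ge0$,*

$$
{\rm CR}^*(N,r,K)\ge1+\Big(1-\frac{2+\ln\ln N}{\ln N}\Big)G(\ln N,\rho).
$$

For fixed finite $\rho$, the right-hand side tends to $1+\rho$ as $N\to\infty$. Hence the guarantee of AFHC is exactly the best one that does not depend on $N$.

The parameter $u$ in (5) describes the adversary, who shrinks the set of useful variables by a factor $e^u$ every $L$ slots. A larger $u$ wastes more of the algorithm's investment in each round, but allows fewer rounds.

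*Proof of Theorem 1.* **Lower bound instance.** Let $a=\ln N>2$ and fix $u\in[1/a,\ln a]$. Put $b=a+\ln(1-e^{-u})$ and $k=\lfloor b/u\rfloor$.

The expression $e^{-u}(1-e^{-u})$ is concave in $e^{-u}$. It is at least $e^{-2/a}/a\ge1/(ea)$ at $u=1/a$, and at least $1/(2a)$ at $u=\ln a$. Therefore

$$
b-u\ge a-1-\ln a>0.\tag{6}
$$

Define $n_k=1$ and $n_{j-1}=\lceil e^un_j\rceil$. Then

$$
n_0\le\sum_{j=0}^ke^{ju}\le\frac{e^{ku}}{1-e^{-u}}\le N.
$$

Fix a set $S_0$ of $n_0$ variables, and let $S_{j+1}$ be a uniformly random subset of $S_j$ of size $n_{j+1}$. Set $w_n=1$, $c_n(t)=1/r$, $t_j=jL+1$ and $T=t_k$. From slot $t_j$ through slot $\min\{t_j+K,T\}$, the only constraint is $\sum_{n\in S_j}x_n(t)\ge1$.

**Offline cost.** Holding the single variable of $S_k$ at 1 is feasible and costs $1+T/r$.

**Online cost.** The service cost is at least $T/r$. The switching cost is at least

$$
\sum_n\max_tx_n(t)\ge1+\sum_{j=0}^{k-1}\ \sum_{n\in S_j\setminus S_{j+1}}x_n(t_j).
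$$

The set $S_{j+1}$ is not visible at time $t_j$. Given everything seen by then, each member of $S_j$ is removed with probability $1-n_{j+1}/n_j\ge1-e^{-u}$. The expected total cost is thus at least $1+T/r+k(1-e^{-u})$, and some fixed input has at least this expected cost.

**The ratio.** Write $\phi(u)$ for the fraction in the definition of $G(a,\rho)$. We have $T/r\le(k+1)/\rho$, $k\ge b/u-1$ and $b\le a$. Since $k/(1+(k+1)/\rho)$ increases in $k$,

$$
{\rm CR}^*-1\ge\frac{k(1-e^{-u})}{1+(k+1)/\rho}\ge\frac{(b-u)(1-e^{-u})}{u+b/\rho}\ge\Big(1-\frac{1+\ln a}a\Big)\phi(u),
$$

where the last step uses (6).

It remains to remove the restriction on $u$. If $u'>\ln a$, then $\phi(\ln a)\ge(1-1/a)\phi(u')$. If $u'<u_0=1/a$, then $1-e^{-u_0}\ge u_0(1-u_0)$ gives

$$
\phi(u')\le\frac{u'}{1/\rho+u'/a}\le\frac{u_0}{1/\rho+u_0/a}\le\frac{\phi(u_0)}{1-1/a}.
$$

So some $u\in[1/a,\ln a]$ has $\phi(u)\ge(1-1/a)G(a,\rho)$, and the theorem follows. □

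## IV. Base-Level Regularization (BLR)

Regularization makes a recently used variable look cheaper to restart than it is. In RLA, this discount is available even if the variable will be used for one slot only. Sec. VI shows that this can be very costly. BLR gives the discount only to capacity that stays active for a whole episode.

Fix $\epsilon>0$, and let $\delta=\epsilon/d$ and $\eta=\ln(1+d/\epsilon)$. BLR runs $L$ *versions*, indexed by $\tau\in[0,K]$. Version $\tau$ cuts $[1,T]$ into *episodes* immediately before each slot $t\equiv\tau\pmod L$. An episode is *complete* if it has $L$ slots. Only the first and last episodes can be incomplete.

In episode $E$, the version plays $x^{(\tau)}(t)=v+z(t)$, with a base $v\ge0$ and a top-up $z(t)\ge0$. The top-up is charged

$$
J_n^E(z_n)=\sum_{t\in E}\Big(c_n(t)z_n(t)+w_n[z_n(t)-z_n(t-1)]^+\Big),
$$

where $z_n$ is taken to be 0 in the slot preceding $E$.

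For a complete episode $E$, let $\rho_E$ be the maximum of $w_n/c_n(E')$ over all $n$ and all complete episodes $E'$ of this version up to and including $E$. Put $g_E=G(\eta,\rho_E)$. Let $v^-$ be the base of the preceding episode, or 0 if there is none. The version solves the convex program

$$
\begin{aligned}
\min_{v,z\ge0}\ &\sum_{n=1}^N\Big\{J_n^E(z_n)+(1+g_E)c_n(E)v_n+\frac{g_Ew_n}\eta\Big[(v_n+\delta)\ln\frac{v_n+\delta}{v_n^-+\delta}-v_n\Big]\Big\}\\
\text{sub. to: }&v+z(t)\in\mathbb X(t)\quad\text{for all }t\in E.
\end{aligned}\tag{7}
$$

In an incomplete episode, it fixes $v=0$ and minimizes $\sum_nJ_n^E(z_n)$ under the same constraints.

If $v^-\in[0,1]^N$, truncating all variables at 1 preserves feasibility and does not increase the objective. By induction, each program therefore has a minimizer with all entries in $[0,1]$. We always select such a minimizer.

> **Algorithm 1: Base-Level Regularization**
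>
> **Parameters:** $\epsilon>0$ and $d$. For $t=1,\dots,T$:
>
> *Step 1:* Each version with an episode $E$ starting at $t$ computes $v$ and $z$ as above, and sets $x^{(\tau)}(s)=v+z(s)$ for $s\in E$.
>
> *Step 2:* Play $x^{\rm BLR}(t)=\frac1L\sum_{\tau=0}^Kx^{(\tau)}(t)$.

Step 1 uses only inputs through slot $t+K$ and does not use $r$. The decision in Step 2 is feasible because $\mathbb X(t)$ is convex.

## V. Competitive Analysis

**Theorem 2.** *Let $K\ge0$, $r\in[1,\infty]$ and $\epsilon>0$. With $g=G(\eta,\rho)$ and $\epsilon'=\epsilon+(1+\epsilon)/\eta$,*

$$
{\rm CR}^{\rm BLR}\le\big(1+\mu(1+g)\big)(1+\mu\epsilon').\tag{8}
$$

*In particular, for $d=N\ge8$ and $\epsilon=1/\ln N$,*

$$
{\rm CR}^{\rm BLR}\le1+\Big(1+\frac{2\ln\ln N+O(1)}{\ln N}\Big)G(\ln N,\rho),\tag{9}
$$

*where the implied constant is absolute.*

Theorem 1, (9) and Lemma 1(iii) together prove (3).

To compare with (1), take $d=N$ and $r=r_{\rm co}$. Since $g\le\eta$ and $\mu\le\min\{1,\rho\}$, (8) gives

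$$
{\rm CR}^{\rm BLR}-1\le\min\{1,\rho\}\big[(1+\epsilon)(\eta+3+2/\eta)-1\big].
$$

Even this crude estimate is strictly better than both cases of (1) whenever $\eta\ge4$. For bounded $\rho$, (9) improves the bound on ${\rm CR}-1$ by a factor of order $\ln N$.

The proof is a primal-dual argument. Let $\beta_m(t)\ge0$ be a version's multipliers for (4). Define the *load* on a variable and the *dual value* of the version by

$$
p_n(t)=\sum_{m:\,n\in S_m(t)}\beta_m(t),\qquad D=\sum_{t,m}\beta_m(t).
$$

We omit the index $\tau$ when the version is fixed, and use a bar for the average over versions. Step-1 bounds the averaged loads, which lets us compare $\bar D$ with ${\rm Cost}^{\rm OPT}$. Step-2 compares each version's cost with $D$. Both rely on the following optimality conditions, proved in Appendix B.

**Lemma 2.** *In each episode $E$, the multipliers can be chosen so that*

$$
\sum_np_n(t)(v_n+z_n(t))=\sum_m\beta_m(t)\quad\text{for }t\in E,\tag{10}
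$$

$$
J_n^E(z_n)=\sum_{t\in E}p_n(t)z_n(t),\tag{11}
$$

$$
p_n(I)\le w_n+c_n(I)\quad\text{for every interval }I\subseteq E.\tag{12}
$$

*If $E$ is complete, then also*

$$
p_n(E)\le(1+g_E)c_n(E)+\frac{g_Ew_n}\eta\ln\frac{v_n+\delta}{v_n^-+\delta},\quad\text{with equality if }v_n>0.\tag{13}
$$

**Step-1 (Feasibility of the averaged dual solution).**

**Lemma 3.** *For every $n$ and every interval $I\subseteq[1,T]$,*

$$
\bar p_n(I)\le\big(1+\mu(1+g)\big)\big(w_n+c_n(I)\big).
$$

*Proof.* We drop the index $n$.

*Case $|I|\le L$.* Exactly $|I|-1$ versions cut $I$, each into two pieces. By (12),

$$
\bar p(I)\le w+c(I)+w|I|/L.
$$

Also $w+c(I)\ge w(1+|I|/r)\ge(w|I|/L)(1+1/\rho)$. Hence $\bar p(I)\le(1+\mu)(w+c(I))$.

*Case $|I|>L$.* Each version cuts $I$ into a first piece, complete episodes $E_1,\dots,E_k$ (possibly $k=0$), and a last piece. Let $B$ be the union of the first and last pieces.

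Write $g_j=g_{E_j}$. Since $\rho_E$ is a running maximum and $\rho_E\le\rho$, we have $g_1\le\dots\le g_k\le g$. Let $\lambda_j$ be the value of $\ln(1+v/\delta)$ in $E_j$, and $\lambda_0$ its value in the episode before $E_1$. These values lie in $[0,\eta]$. For $k\ge1$, summation by parts gives

$$
\sum_{j=1}^kg_j(\lambda_j-\lambda_{j-1})=g_k\lambda_k-g_1\lambda_0-\sum_{j=1}^{k-1}(g_{j+1}-g_j)\lambda_j\le g\eta.
$$

Applying (12) to the two end pieces and (13) to each $E_j$, we get

$$
p(I)\le(2+g)w+(1+g)c(I)-g\,c(B).\tag{14}
$$

As $\tau$ varies, each end piece takes each of the lengths $1,\dots,L$ once. The average of $c(B)$ is therefore at least $(L+1)w/r\ge w/\rho$, and

$$
\bar p(I)\le(1+g)(w+c(I))+(1-g/\rho)w.
$$

Here $1-g/\rho\ge0$ by Lemma 1(ii), and $w\le\mu(w+c(I))$ because $c(I)\ge w/\rho$. Finally, $\mu/\rho=1-\mu$ gives $1+g+\mu(1-g/\rho)=1+\mu(1+g)$. □

**Step-2 (The gap between the primal cost and the dual value).**

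**Lemma 4.** *Every version satisfies ${\rm Cost}(x^{(\tau)})\le(1+\mu\epsilon')D$.*

*Proof.* In the first slot $t$ of an episode, $x_n^{(\tau)}$ increases by at most $[v_n-v_n^-]^++z_n(t)$. In the other slots only the top-up changes. Thus

$$
{\rm Cost}(x^{(\tau)})\le\sum_{E,n}\Big(J_n^E(z_n)+c_n(E)v_n+w_n[v_n-v_n^-]^+\Big).\tag{15}
$$

We bound the base terms for fixed $E$ and $n$, dropping the index $n$.

*Case $v>v^-$.* Then $E$ is complete and (13) is an equality. Let $u=\ln\frac{v+\delta}{v^-+\delta}>0$. The definition of $g_E$ and the inequality $w/\rho_E\le c(E)$ give

$$
\begin{aligned}
w(v-v^-)&=w(v+\delta)(1-e^{-u})\\
&\le(v+\delta)\,g_E\Big(c(E)+\frac{wu}\eta\Big)=(v+\delta)\big(p(E)-c(E)\big).
\end{aligned}
$$

By (12) and $w/\rho\le c(E)$, we have $(1-\mu)p(E)\le(1-\mu)(w+c(E))\le c(E)$. That is, $p(E)-c(E)\le\mu p(E)$. Consequently,

$$
c(E)v+w(v-v^-)\le p(E)v+\mu\delta p(E),\tag{16}
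$$

$$
w(v-v^-)\le\mu(v+\delta)p(E).\tag{17}
$$

*Case $v\le v^-$.* If $v>0$, equality in (13) and $\ln\xi\le\xi-1$ give

$$
(1+g_E)c(E)v=p(E)v+\frac{g_Ew}\eta\,v\ln\frac{v^-+\delta}{v+\delta}\le p(E)v+\frac{g_Ew}\eta(v^--v).
$$

Dividing by $1+g_E$ yields

$$
c(E)v\le p(E)v+\frac w\eta(v^--v).\tag{18}
$$

This also holds when $v=0$, which covers the incomplete episodes.

Now let $U=\sum_{E,n}w_n[v_n-v_n^-]^+$. Each constraint has at most $d$ variables, so

$$
\delta\sum_{E,n}p_n(E)\le\epsilon D.\tag{19}
$$

By (10), (17) and (19), $U\le\mu(1+\epsilon)D$. The bases start at zero and stay nonnegative, so their total weighted decrease is at most $U$. Substituting (11), (16) and (18) into (15), and then using (10) and (19), we obtain

$$
{\rm Cost}(x^{(\tau)})\le D+\mu\epsilon D+U/\eta\le(1+\mu\epsilon')D.\qquad\square
$$

*Proof of Theorem 2.* Let $x^*$ be an optimal offline solution. For $\xi>0$, let $\mathcal I_n(\xi)$ be the family of maximal intervals of $\{t:x_n^*(t)>\xi\}$. Integrating over level sets gives

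$$
{\rm Cost}^{\rm OPT}=\sum_n\int_0^\infty\sum_{I\in\mathcal I_n(\xi)}\big(w_n+c_n(I)\big)\,d\xi.
$$

Since $x^*$ satisfies (4), Lemma 3 gives

$$
\bar D\le\sum_{n,t}\bar p_n(t)x_n^*(t)=\sum_n\int_0^\infty\sum_{I\in\mathcal I_n(\xi)}\bar p_n(I)\,d\xi\le\big(1+\mu(1+g)\big){\rm Cost}^{\rm OPT}.\tag{20}
$$

Convexity of the cost and Lemma 4 give ${\rm Cost}(x^{\rm BLR})\le(1+\mu\epsilon')\bar D$. This proves (8).

For (9), expand (8) and use $1+\mu(1+g)\le2(1+g)$ and Lemma 1(iv):

$$
{\rm CR}^{\rm BLR}-1\le(1+2\epsilon')\mu(1+g)\le(1+2\epsilon')\Big(1+\frac1\eta\Big)\Big(1+\frac{\ln(1+\eta)}\eta\Big)G(\eta,\rho).
$$

With $a=\ln N$ and $\epsilon=1/a$, we have $a\le\eta\le a+\ln(1+a)$ and $\epsilon'=O(1/a)$. Hence $\ln(1+\eta)/\eta\le\ln(1+a)/a$. Lemma 1(i) gives $G(\eta,\rho)\le(1+\ln(1+a)/a)\,G(a,\rho)$. Multiplying these factors proves (9). □

## VI. The Competitive Ratio of RLA Cannot Be Tightened to a Constant Factor

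We first recall RLA. Let $\delta=\epsilon/N$, $\eta=\ln(1+1/\delta)$ and $\vartheta_n(\xi)=\frac{w_n}\eta\ln\frac{1+\delta}{\xi+\delta}$. RLA also averages $L$ shifted versions. In an episode $[t_0,t_1]$, a version minimizes

$$
\sum_n\Big\{\sum_{t=t_0}^{t_1}c_n(t)x_n(t)+\vartheta_n(x_n(t_0-1))\,x_n(t_0)+\sum_{t=t_0+1}^{t_1}w_n[x_n(t)-x_n(t-1)]^+-\int_0^{x_n(t_1)}\vartheta_n(\xi)\,d\xi\Big\}\tag{21}
$$

subject to $x(t)\in\mathbb X(t)$. Up to an additive constant, this is [1, Eq. (11)]. Decisions before the horizon are zero, and the integral is omitted in an episode that reaches the end of the horizon.

**Theorem 3.** *Suppose that $L\ge2$, $N\ge2L^3+L$ and $\eta\ge4(L+1)\ln(2L^2)$. There is an input with $r_{\rm co}=16L$ on which RLA pays at least $(L/9)\,{\rm Cost}^{\rm OPT}$.*

For large $N$ and any $\epsilon\le\sqrt N$, we may take $L=\lfloor\ln N/(20\ln\ln N)\rfloor$. The ratio of RLA is then $\Omega(\ln N/\ln\ln N)$. On the other hand $\rho=16$, so (2) is at most 9 and AFHC is 17-competitive. Thus RLA does not match (2) within a factor independent of $r$, $K$ and $N$. Note that $K$ grows with $N$ in this example.

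*Proof of Theorem 3.* **The instance.** For $j\in[1,L]$ and $i\in[1,L^2]$, create variables $h_j$, $q_{ij}$ and $y_{ij}$ with switching-cost coefficients $2$, $1$ and $L$, respectively. Any remaining variables have coefficient 1 and occur in no constraint. Let $r=16L$ and $c_n(t)=w_n/r$. Label the slots $1-L,\dots,3L+1$, and impose the following constraints for all $i$ and $j$:

$$
\begin{array}{lll}
{\sf A}_j:&h_j+\sum_iq_{ij}\ge1&\text{in slot }j,\\
{\sf B}_j:&h_j\ge1&\text{in slot }j+1,\\
{\sf C}_j:&\sum_iy_{ij}\ge1&\text{in slot }j+L,\\
{\sf D}_{ij}:&y_{ij}+\sum_{j'\ne j}q_{ij'}\ge1&\text{in slot }j+L+1.
\end{array}
$$

**Offline cost.** Set $h_j=1$ in slots $j$ and $j+1$, set $y_{1j}=1$ in slot $j+L$, and set $q_{i1}=q_{i2}=1$ throughout $[L+2,2L+1]$. This is feasible and has switching cost $2L+3L^2\le4L^2$. No variable is active for more than $L=r/16$ slots. Hence ${\rm Cost}^{\rm OPT}\le17L^2/4$.

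**Optimality conditions.** Fix $s\in[1,L]$, and consider the version with episodes ending at $s$, $s+L$ and $s+2L$. Its initial episode, which ends at $s-L$, has no constraints and has solution zero. The next three episodes use (21) in full. Truncating at 1 shows inductively that all their decisions are at most 1.

The KKT conditions of these three episodes (see also [1, Apps. A and B]) give multipliers $\beta\ge0$, with loads $p_n(t)$, and numbers $\theta_n(t)\in[0,w_n]$ such that

$$
\theta_n(t+1)\le\theta_n(t)+c_n(t)-p_n(t),\quad\text{with equality if }x_n(t)>0.\tag{22}
$$

If an episode ends at $t$, then $\theta_n(t+1)=\vartheta_n(x_n(t))$. Otherwise, $\theta_n(t+1)=w_n$ if $x_n(t+1)>x_n(t)$, and $\theta_n(t+1)=0$ if $x_n(t+1)<x_n(t)$. We use three consequences, for slots in these episodes.

(F1) Summing (22) gives $p_n([t,t'])\le\theta_n(t)+c_n([t,t'])$.

(F2) If $x_n(t)>0$, then $\theta_n(t+1)\ge w_n-\sum_{t'\le t:\,x_n(t')>0}p_n(t')$. Indeed, $\theta_n=w_n$ in the first slot of the current run of positive values (recall that $\vartheta_n(0)=w_n$), and (22) is an equality along the run.

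(F3) If an episode ends at $t$, then $x_n(t)\le\exp(-\eta\,\theta_n(t+1)/w_n)$. This holds because $\xi\le(\xi+\delta)/(1+\delta)$ for $\xi\le1$.

**The variables $q_{is}$ and $y_{is}$ are discounted.** The objective (21) is convex, and strictly convex in the terminal vector $x(t_1)$. The terminal vector is therefore unique given the previous one. By induction, it is invariant under permutations of the index $i$.

Applying (F1) to $q_{1s}$ in slot $s$ gives $\beta({\sf A}_s)\le1+1/r\le3/2$. Then (F2) and (F3) give $h_s(s)\le e^{-\eta/4}\le1/2$. By symmetry, ${\sf A}_s$ and ${\sf C}_s$ force $q_{is}(s)\ge1/(2L^2)$ and $y_{is}(s+L)\ge1/L^2$ for every $i$. With $\kappa=\ln(2L^2)/\eta$, (F3) yields

$$
\theta_{q_{is}}(s+1)\le\kappa,\qquad\theta_{y_{is}}(s+L+1)\le L\kappa.
$$

All constraints ${\sf D}_{ij}$ occur in $[s+1,s+2L]$. Those with $j\ne s$ contain $q_{is}$, and ${\sf D}_{is}$ contains $y_{is}$. Applying (F1) to these two variables gives, for every $i$,

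$$
\sum_j\beta({\sf D}_{ij})\le\Big(\kappa+\frac{2L}r\Big)+\Big(L\kappa+\frac Lr\Big)\le\frac14+\frac3{16}=\frac7{16}.\tag{23}
$$

**The other variables $q_{ij}$ stay small.** Let $j\ne s$, so that slots $j$ and $j+1$ lie in one episode. Suppose that $q_{ij}(j)>0$. If $h_j(j)\ge1$, then ${\sf A}_j$ is slack and $\beta({\sf A}_j)=0$. Otherwise ${\sf B}_j$ forces $h_j$ to increase, so $\theta_{h_j}(j+1)=2$, and (22) gives $\beta({\sf A}_j)\le2/r\le1/16$.

Together with (23) and (F2), this shows that $\theta_{q_{ij}}(t+1)\ge1/2$ whenever $q_{ij}(t)>0$. So $q_{ij}$ never decreases within the episode $[s+L+1,s+2L]$. By (F3), its final value there is at most $e^{-\eta/2}$. Constraint ${\sf D}_{is}$ now forces

$$
y_{is}(s+L+1)\ge1-Le^{-\eta/2}\ge1/2.
$$

**Online cost.** This holds for every $i$ and $s$. After averaging over versions, each of the $L^3$ variables $y_{is}$ reaches at least $1/(2L)$. Each has switching-cost coefficient $L$, so RLA pays at least $L^3/2$. Its ratio is at least $2L/17>L/9$. □

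## VII. Generalization

### A. General Demands and Capacities

As in [1, Sec. VII], consider feasible constraints of the form

$$
\sum_{n\in S_m(t)}b_{mn}(t)x_n(t)\ge a_m(t),\qquad0\le x_n(t)\le X_n^{\rm cap},\tag{24}
$$

with positive integer data.

**Theorem 4.** *Let $d$ be a known upper bound on all sums $\sum_{n\in S_m(t)}b_{mn}(t)X_n^{\rm cap}$. Under (24), a modification of BLR satisfies (8) with $\eta=\ln(1+d/\epsilon)$.*

*Proof.* Secs. IV and V apply to any constraints $\sum_nA_{mn}(t)x_n\ge1$ with nonnegative coefficients and row sums at most $d$, provided that truncation at 1 preserves feasibility. One only redefines $p_n(t)=\sum_mA_{mn}(t)\beta_m(t)$. The row sums are used in (19), and truncation is used to select the minimizer of (7).

To reach this form, substitute $\xi_n=x_n/X_n^{\rm cap}$, which leaves $r_{\rm co}$ unchanged. A demand constraint becomes $\sum_{n\in S}b_n'\xi_n\ge a$ with integers $b_n'$. Following the knapsack-cover idea [13], replace it by

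$$
\sum_{n\in S\setminus F}b_n'\xi_n\ge a-\sum_{n\in F}b_n'\tag{25}
$$

for all $F\subseteq S$ with a positive right-hand side, and drop the capacities.

A vector $\xi\ge0$ satisfies (25) if and only if $\sum_{n\in S}b_n'\min\{\xi_n,1\}\ge a$. Thus the new system is closed under truncation and agrees with (24) on the unit box. Its right-hand sides are at least 1, so its normalized row sums are at most $d$. Run BLR on this system and truncate the output at 1, which does not increase the cost. □

The last inequality in $\min\{\xi_n,1\}$ also gives a compact description of (25), so the subsets $F$ need not be enumerated.

### B. Service Costs That Sometimes Vanish

A single zero service cost can make $r_{\rm co}$ infinite. BLR still benefits from look-ahead if the service costs are substantial over each window. For $T\ge L$, let $\hat\rho$ be the maximum of $w_n/c_n(I)$ over all $n$ and all intervals $I\subseteq[1,T]$ of length $L$. Then $\hat\rho\le\rho$.

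**Theorem 5.** *BLR, and each of its versions separately, has cost at most $\big(2+G(\eta,\hat\rho)\big)(1+\epsilon')\,{\rm Cost}^{\rm OPT}$.*

*Proof.* Every $g_E$ is at most $\hat g=G(\eta,\hat\rho)$, so (14) holds with $\hat g$ in place of $g$. Together with (12) for short intervals, this gives $p_n(I)\le(2+\hat g)(w_n+c_n(I))$ for every version and interval. As in (20), $D\le(2+\hat g){\rm Cost}^{\rm OPT}$. Lemma 4 and convexity finish the proof. □

For example, suppose that $c_n(t)=w_n$ once every $L$ slots and $c_n(t)=0$ otherwise. With $d=N$ and $\epsilon=1/\ln N$, Theorem 5 gives ratio $3+o(1)$. The bound (1) is of order $\ln N$ here, and the bound for AFHC is infinite.

## VIII. Conclusion and Future Work

We determined the optimal competitive ratio for online covering with switching costs and look-ahead, up to a relative error of $O(\ln\ln N/\ln N)$ in its excess over 1. BLR attains this ratio for every window size without knowing the coefficient ratio, whereas RLA can be worse by a nearly logarithmic factor. Our bounds do not give the second-order term in (3), or the exact ratio for a fixed $N$. It would also be useful to find the corresponding trade-off under packing constraints or nonlinear service costs.

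## Appendix A: Proof of Lemma 1

Part (i) follows by comparing denominators in (5). Part (ii) follows from $1-e^{-u}\le\min\{u,1\}$.

For (iii), let $\omega\ge1$. The inequality $G\le a/\omega$ is equivalent to

$$
\sup_{u\ge0}\big(1-e^{-u}-u/\omega\big)\le\frac a{\omega\rho}.
$$

The supremum is attained at $u=\ln\omega$, so the condition reads $\omega-1-\ln\omega\le a/\rho$. The left-hand side increases strictly from 0 to $\infty$ on $[1,\infty)$. Since $a/G\ge1$ is the largest $\omega$ satisfying the condition, it gives equality.

For (iv), taking $u=\ln(1+a)$ in (5) gives $1/G\le(1+1/a)\big(1/\rho+\ln(1+a)/a\big)$. Therefore

$$
\frac{\mu(1+G)}G=\frac{1+1/G}{1+1/\rho}\le\Big(1+\frac1a\Big)\frac{1+1/\rho+\ln(1+a)/a}{1+1/\rho}\le\Big(1+\frac1a\Big)\Big(1+\frac{\ln(1+a)}a\Big).\qquad\blacksquare
$$

## Appendix B: Proof of Lemma 2

With auxiliary variables for the positive parts, the episode problem has a differentiable convex objective and linear constraints. KKT multipliers therefore exist at every minimizer. Complementary slackness gives (10). Moreover, the chosen $(v,z)$ minimizes, over the nonnegative orthant, the objective minus $\sum_n\sum_{t\in E}p_n(t)(v_n+z_n(t))$. In an incomplete episode $v$ stays fixed at 0. This function separates over the scalars $v_n$ and the sequences $z_n$.

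The part involving $z_n$ is $J_n^E(z_n)-\sum_{t\in E}p_n(t)z_n(t)$. It is positively homogeneous and attains its minimum, so that minimum is 0. This proves (11). Evaluating it at the indicator of an interval $I\subseteq E$ proves (12).

In a complete episode, the derivative in $v_n$ is the right-hand side of (13) minus $p_n(E)$. It is nonnegative at the minimizer and vanishes if $v_n>0$. This proves (13). ∎
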